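# On the Size of Clustering Coresets in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a dataset by a small weighted set that preserves the clustering cost of every choice of $k$ centers up to relative error $\varepsilon$. In high-dimensional Euclidean space, the known bounds on its size differ by logarithmic factors, and they leave open whether $O(k)$ points suffice at fixed accuracy. We show that they do not, and we determine the optimal size up to a constant factor. For clustering with $z$-th powers of distances, it is $\Theta\big(k\varepsilon^{-z-2}\log(2+k\varepsilon^{z+2})\big)$ whenever $\varepsilon$ is below a constant and $k\ge\varepsilon^{-z-2}$. This includes k-median ($z=1$) and k-means ($z=2$). The lower bound holds even for coresets that use points outside the dataset and a nonnegative offset.

## 1 Introduction

Large clustering problems are often solved on a summary of the data. The usual objective for a finite set $P\subset\mathbb R^d$ and a set $C$ of at most $k$ centers is
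$$\operatorname{cost}(P,C)=\sum_{x\in P}\operatorname{dist}(x,C)^z,\qquad z\ge1 .$$
An *$\varepsilon$-coreset* is a weighted set that reproduces this cost within a factor $1\pm\varepsilon$ for all $C$ at once. The formal definition is in Appendix A.

The number of points needed has been studied for two decades (e.g., [1–9]). When $k\ge\varepsilon^{-z-2}$, the best dimension-free upper bounds are $k\varepsilon^{-z-2}$ multiplied by logarithmic factors in $k$ and $1/\varepsilon$ [5, 6, 9]. The best lower bound is $\Omega(k\varepsilon^{-z-2})$, due to Huang, Li and Wu [8], improving on $\Omega(k\varepsilon^{-2})$ in [6]. These results do not decide whether the size can be linear in $k$ for fixed $\varepsilon$. A factor $\log k$ was recently shown to be necessary for learning k-means from independent samples [10]. A coreset, however, chooses its points and weights after seeing all the data.

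In this paper we prove that the optimal size in this regime is
$$\Theta\big(k\,\varepsilon^{-z-2}\,\Gamma\big),\qquad \Gamma=\log(2+k\varepsilon^{z+2}).$$
The lower bound gains the factor $\Gamma$ over [8], and the upper bound removes every other logarithm.

Informally, a center in high dimension can lean toward prescribed data points while barely changing its distance to the others. We build a dataset in which each center can single out about $\varepsilon^{-2}\Gamma$ points in this way. A query then lowers the cost of the points that a coreset has left out, and the coreset cannot register the change.

Several ingredients come from earlier work. The layout of the hard instance, in which a small fraction of the clusters is served from far away, follows [8]. Covering a random set by few nearly disjoint blocks is the idea of Eisenstat and Angluin [11]. Algebraic-geometry codes were used to obtain constant distance gaps by Rubinstein [12]. The upper bound uses a variant of sensitivity sampling [2, 9], together with chaining and a comparison of each point with its cluster center [5–7]. Our contribution there is a decomposition whose errors sum geometrically.

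Section 2 develops both bounds, and Section 3 discusses their scope. Standard facts are collected in Appendix B, and the longer proofs are in Appendix C. Throughout, $\lesssim$, $O$, $\Omega$ and $\Theta$ hide constants that depend only on $z$.

## 2 Analytical Apparatus

### 2.1 Selecting Any Subset with Few Vectors

Any subset of $N$ orthonormal vectors can be selected by $N$ unit vectors, one for each member. The lower bound rests on doing this with a factor $\log N$ fewer vectors of bounded norm.

**Lemma 2.1.** *For every $\eta\in(0,1/2]$ there is $B=B(\eta)\ge16$ with the following property. For every $N\ge2$ there are unit vectors $u_1,\dots,u_N$ in a Euclidean space $E$ and an integer $1\le K\le\min\{N,\,BN/\log N\}$ such that every $T\subseteq[N]$ admits $w_1,\dots,w_K\in E$ of norm at most $B$ with*
$$\max_l\langle u_i,w_l\rangle=1\quad(i\in T),\qquad \max_l\langle u_i,w_l\rangle\in[0,\eta]\quad(i\notin T).$$

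The proof is in Appendix C.1.

**Remark 2.2.** The order $N/\log N$ is optimal, by the upper bound of Attias and Kontorovich [13] on the fat-shattering dimension of maxima of linear functions.

### 2.2 Some Datasets Have No Small Coreset

**Theorem 2.3.** *For every $z\ge1$ there is $\varepsilon_0>0$ such that the following holds. If $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-z-2}$, there is a finite Euclidean dataset all of whose $\varepsilon$-coresets have $\Omega(k\varepsilon^{-z-2}\Gamma)$ points. The coreset may use arbitrary points of the ambient space and a nonnegative offset.*

The proof is in Appendix C.2.

**Remark 2.4 (Intuition).** Let $R\approx1/\varepsilon$. The dataset has about $k$ clusters of radius one, divided into $R^z$ groups. A query serves one group from distance about $R$, so this group carries a constant share of the cost.

A center of norm $O(R)$ has room for $R^2$ orthogonal vectors from Lemma 2.1. Each of them selects about $\Gamma$ points and lowers their costs by a relative amount of order $1/R$. Thus $k$ centers control $kR^2\Gamma$ points individually, and a coreset must keep a constant fraction of that number in each of the $R^z$ groups.

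### 2.3 Splitting the Cost by Distance

We turn to the upper bound. Let $A=\{a_j\}$ be an optimal set of centers for $P$, with nonempty clusters $P_j$ of sizes $n_j$. Write $a(x)=a_j$ for $x\in P_j$, and let $\Phi=\operatorname{cost}(P,A)$. If $\Phi=0$, then $P$ has at most $k$ points, so we assume $\Phi>0$. Define
$$\delta_j^z=\frac{\operatorname{cost}(P_j,A)+\Phi/k}{n_j},\qquad \rho(x)^z=\|x-a_j\|^z+\delta_j^z\quad(x\in P_j).$$
Then $Z=\sum_x\rho(x)^z$ lies in $[2\Phi,3\Phi]$.

We draw $X_1,\dots,X_m$ independently from the distribution $\mu(x)=\rho(x)^z/Z$, and give $X_i$ the weight $1/(m\mu(X_i))$. Let $\mu_m$ be the empirical distribution, $\hat n_j$ the total weight sampled in $P_j$, and $\widehat{\operatorname{cost}}(C)$ the weighted cost of the sample.

Call $R\in\{1,2,4,\dots\}$ a *scale*. Let $\operatorname{clip}_1$ be the projection onto $[0,2]$, and for $R\ge2$ let $\operatorname{clip}_R$ be the projection onto $[R,2R]$. With $D(\cdot)=\operatorname{dist}(\cdot,C)$, put
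$$f_{R,C}(x)=\operatorname{clip}_R\!\Big(\frac{D(x)}{\rho(x)}\Big)^z-\operatorname{clip}_R\!\Big(\frac{D(a(x))}{\rho(x)}\Big)^z .$$
The sum over all scales telescopes to $(D(x)^z-D(a(x))^z)/\rho(x)^z$. Hence
$$\widehat{\operatorname{cost}}(C)-\operatorname{cost}(P,C)=\sum_j(\hat n_j-n_j)D(a_j)^z+Z\sum_R(\mu_m-\mu)f_{R,C}.\tag{1}$$

Let $\kappa=\kappa(C)=\operatorname{cost}(P,C)/\Phi\ge1$. Let $J_1(C)$ be the set of all clusters, and let $J_R(C)=\{j:D(a_j)\ge R\delta_j/2\}$ for $R\ge2$. We call these clusters *active* at scale $R$.

**Lemma 2.5.** *We have $\sum_jn_jD(a_j)^z\le2^z\kappa\Phi$. The function $f_{R,C}$ is bounded in absolute value by $z(2R)^{z-1}$ and vanishes outside the active clusters. Moreover,*
$$|J_R(C)|\le4^z\kappa kR^{-z},\qquad \sum_{j\in J_R(C)}\mu(P_j)\le4^z\kappa R^{-z}.\tag{2}$$

*Proof.* The first claim follows by summing $D(a(x))^z\le2^{z-1}(D(x)^z+\|x-a(x)\|^z)$ over $P$. The bound on $f_{R,C}$ follows from $|D(x)-D(a(x))|\le\rho(x)$.

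The remaining claims are trivial for $R=1$, so let $R\ge2$. In an inactive cluster, both arguments of $\operatorname{clip}_R$ are below $R/2+1\le R$, so $f_{R,C}=0$. By the first claim,
$$\sum_{j\in J_R(C)}n_j\delta_j^z\le4^z\kappa\Phi R^{-z}.$$
Now (2) follows from $n_j\delta_j^z\ge\Phi/k$ and $\mu(P_j)\le2n_j\delta_j^z/Z\le n_j\delta_j^z/\Phi$. ∎

### 2.4 The Number of Distance Profiles

The next lemma bounds the number of essentially different vectors $(f_{R,C}(X_i))_{i\le m}$.

**Lemma 2.6.** *Fix a sample of size $m\ge\max\{k,2\}$, a scale $R\le m$, a power of two $\beta\le1/16$, and a set $J$ of clusters. Put*
$$H(R,\beta,J)=k\beta^{-2}\Big(R^2\log\big(2+|J|/R^2\big)+\log m\Big).$$
*There is a set $\mathcal N(R,\beta,J)\subset\mathbb R^m$ with $\log|\mathcal N(R,\beta,J)|\lesssim H(R,\beta,J)$, whose vectors vanish on samples outside the clusters in $J$, with the following property. For every $C$ with $J_R(C)=J$, some vector of the set is within $O(\beta R^{z-1})$ of $(f_{R,C}(X_i))_i$ in every coordinate.*

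The proof is in Appendix C.3.

**Remark 2.7 (Intuition).** A distant center must be described finely in the directions of the active cluster centers, and only coarsely in the directions within a cluster. This is why the large factor $R^2$ multiplies $\log(2+|J|/R^2)$ and does not multiply $\log m$.

### 2.5 A Random Sample Is a Coreset

**Theorem 2.8.** *For all $z\ge1$, $k\ge1$ and $0<\varepsilon\le1/2$, every finite $P\subset\mathbb R^d$ has an $\varepsilon$-coreset of size $O(k\varepsilon^{-z-2}\Gamma)$ that is a weighted subset of $P$ and has no offset.*

*Proof.* Take $m=\lceil C_1k\varepsilon^{-z-2}\Gamma\rceil$, where $C_1$ is a large constant depending on $z$. We show that the relative error is $O(\varepsilon)$ with probability at least $1/2$. Replacing $\varepsilon$ by a small constant multiple of itself then proves the theorem. We will use
$$\log k\le\Gamma+(z+2)\log(1/\varepsilon).\tag{3}$$

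*Cluster weights.* Each sample contributes at most $3kn_j/m$ to $\hat n_j$, and $\mathbb E\hat n_j=n_j$. By Fact 1,
$$\Pr(|\hat n_j-n_j|>\varepsilon n_j)\le2e^{-\varepsilon^2m/(9k)}.$$
By (3), for large $C_1$ none of these events occurs, with probability at least $3/4$. In that case Lemma 2.5 bounds the first term of (1) by $2^z\varepsilon\operatorname{cost}(P,C)$ for every $C$.

Let $\Xi=\max_j\mu_m(P_j)/\mu(P_j)$. Since $\mu(P_j)\ge1/(3k)$, we have $1\le\Xi\le3k$. Fact 1 gives $\mathbb E\Xi\le2+6k^2e^{-m/(9k)}\le3$. By (2), at most $4^z\Xi\kappa mR^{-z}$ samples lie in clusters active at scale $R$.

*Large scales.* Lemma 2.5 gives $|(\mu_m-\mu)f_{R,C}|\lesssim\Xi\kappa/R$. The sum of these terms over $R>1/\varepsilon$ is $O(\Xi\kappa\varepsilon)$.

*Small scales.* Fix $R\le1/\varepsilon$, condition on the sample, and let $\sigma\in\{\pm1\}^m$ be uniform. Let $\beta$ run over the powers of two from $1/16$ down to $\beta_R$, the largest one not exceeding $(\varepsilon R)^2/16$. There are $O(\log\frac2{\varepsilon R})$ such levels.

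For a given $C$, write $J=J_R(C)$ and $f=(f_{R,C}(X_i))_i$. Let $f^\beta\in\mathcal N(R,\beta,J)$ be the approximation from Lemma 2.6. Set $f^{1/8}=0$ and $\mathcal N(R,1/8,J)=\{0\}$. The bound on the number of active samples gives
$$\|f^\beta-f^{2\beta}\|_2\lesssim\beta R^{z/2-1}\sqrt{\Xi\kappa m},\qquad \frac1m\|f-f^{\beta_R}\|_1\lesssim\Xi\kappa\varepsilon^2R.\tag{4}$$

Define
$$Y_{R,\beta}=\max_J\ \max_{v}\ \frac{|\langle\sigma,v\rangle|}{\|v\|_2\sqrt{H(R,\beta,J)}},$$
where $v$ ranges over the nonzero vectors in $\mathcal N(R,\beta,J)-\mathcal N(R,2\beta,J)$. There are at most $2^k$ sets $J$, each has $e^{O(H)}$ such vectors, and $H\ge k$. Hoeffding's inequality and a union bound therefore give $\mathbb E_\sigma Y_{R,\beta}\lesssim1$. Also, by (2),
$$H(R,\beta,J_R(C))\lesssim\kappa k\beta^{-2}\big(R^2\log(2+kR^{-z-2})+\log m\big).$$

We write $f=\sum_\beta(f^\beta-f^{2\beta})+(f-f^{\beta_R})$ and combine the last two bounds with (4). Symmetrization (Fact 2) and $\mathbb E\Xi\le3$ yield
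$$\mathbb E\sup_C\frac{|(\mu_m-\mu)f_{R,C}|}{\kappa(C)}\lesssim\sqrt{\frac km}\,\log\frac2{\varepsilon R}\Big(R^{z/2}\sqrt{\log(2+kR^{-z-2})}+R^{z/2-1}\sqrt{\log m}\Big)+\varepsilon^2R.\tag{5}$$

*Summing over the scales $R\le1/\varepsilon$.* We have $\log(2+kR^{-z-2})\le\Gamma+(z+2)\log\frac1{\varepsilon R}$. Hence
$$\sum_R\log\frac2{\varepsilon R}\,R^{z/2}\sqrt{\log(2+kR^{-z-2})}\lesssim\varepsilon^{-z/2}\sqrt\Gamma\sum_R(\varepsilon R)^{z/2}\log^{3/2}\frac2{\varepsilon R}\lesssim\varepsilon^{-z/2}\sqrt\Gamma .$$
Next, $R^{z/2-1}\le\varepsilon^{-(z-1)/2}$, and (3) gives $\log m\lesssim\Gamma\log(2/\varepsilon)$. Hence
$$\sum_R\log\frac2{\varepsilon R}\,R^{z/2-1}\sqrt{\log m}\lesssim\varepsilon^{-z/2}\sqrt\Gamma\cdot\varepsilon^{1/2}\log^{5/2}\frac2\varepsilon\lesssim\varepsilon^{-z/2}\sqrt\Gamma .$$
Finally, $\sum_R\varepsilon^2R\le2\varepsilon$. By the choice of $m$, the right sides of (5) sum to $O(\varepsilon)$.

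We add the large scales and apply Markov's inequality. Since $Z\kappa\le3\operatorname{cost}(P,C)$, with probability at least $3/4$ the second term of (1) is $O(\varepsilon)\operatorname{cost}(P,C)$ for every $C$. ∎

### 2.6 The Optimal Size Is Superlinear in k

Theorems 2.3 and 2.8 together give our main result.

**Corollary 2.9.** *Let $z\ge1$, $0<\varepsilon\le\varepsilon_0(z)$ and $k\ge\varepsilon^{-z-2}$. The worst-case size of a smallest $\varepsilon$-coreset, over Euclidean datasets of all dimensions, is*
$$\Theta\big(k\varepsilon^{-z-2}\log(2+k\varepsilon^{z+2})\big).$$
*The order is the same for weighted subsets of the data and for arbitrary weighted sets with a nonnegative offset.*

**Remark 2.10 (Asymptotics).** If $k^{-1/(z+3)}\le\varepsilon\le\varepsilon_0$, then $\Gamma=\Theta(\log k)$. The optimal size is then $\Theta(k\varepsilon^{-3}\log k)$ for k-median and $\Theta(k\varepsilon^{-4}\log k)$ for k-means. In particular, no bound of the form $k\,F(\varepsilon)$ holds, for any function $F$. The logarithm shrinks to a constant as $\varepsilon$ decreases to $k^{-1/(z+2)}$.

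## 3 Discussion and Conclusions

The factor $\log k$ in coreset bounds usually enters through a union bound, which suggests that a careful choice of points might avoid it. The results above show that at fixed small accuracy it cannot be avoided. Throughout the range of Corollary 2.9, independent importance sampling is optimal in the worst case up to a constant, and synthetic points bring no improvement in order.

We have not determined the optimal size for $\varepsilon<k^{-1/(z+2)}$. Theorem 2.8 remains valid there, but the bounds of [6–8] become smaller as $\varepsilon$ decreases. The lower bound also uses the nonnegativity of the weights and of the offset, so it does not cover signed summaries. We have made no attempt to optimize the constants.

## A Problem Formulation and Notation

**Definition A.1.** An *$\varepsilon$-coreset* of a finite set $P\subset\mathbb R^d$ consists of a finite set $S\subset\mathbb R^d$, weights $\omega:S\to(0,\infty)$, and an offset $\Delta\ge0$ such that
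$$\Big|\sum_{y\in S}\omega(y)\operatorname{dist}(y,C)^z+\Delta-\operatorname{cost}(P,C)\Big|\le\varepsilon\operatorname{cost}(P,C)$$
for every $C\subset\mathbb R^d$ with $1\le|C|\le k$. Its *size* is $|S|$.

Offsets were introduced in [3]. We call $C$ a *query*. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\mu f$ denotes the mean of $f$ under $\mu$.

## B Preliminaries

**Fact 1 (Chernoff and Hoeffding bounds).** If $X$ is a sum of independent variables with values in $[0,b]$ and $0<t\le1$, then $\Pr(|X-\mathbb EX|>t\,\mathbb EX)\le2e^{-t^2\mathbb EX/(3b)}$. For uniform $\sigma\in\{\pm1\}^m$ and any $t>0$, we have $\Pr(|\langle\sigma,v\rangle|>t\|v\|_2)\le2e^{-t^2/2}$.

**Fact 2 (Symmetrization).** For a bounded class of functions and an independent sample from $\mu$,
$$\mathbb E\sup_f|(\mu_m-\mu)f|\le\frac2m\,\mathbb E\sup_f\Big|\sum_i\sigma_if(X_i)\Big|.$$

**Fact 3 (Sauer–Shelah lemma).** Let $p\le1/2$, and let $h$ be the binary entropy in bits. An $n$-element set has at most $2^{h(p)n}$ subsets of size at most $pn$. A family of more than $2^{h(p)n}$ subsets shatters some set of size greater than $pn$.

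**Fact 4 (Codes with multiplication).** Let $\ell\ge4$ be a prime power, $q=\ell^2$, and $G=\ell^r$ with $r\ge1$. There are $\mathbb F_q$-subspaces $U\subseteq W$ of a field and a set $\Pi$ of $(\ell-2)G$ evaluation points, giving linear maps $f\mapsto f(\pi)\in\mathbb F_q$ on $W$, such that:

- $|U|\ge q^G$ and $|W|\le q^{4G+1}$;
- for $s,a\in U$, we have $sa\in W$ and $(sa)(\pi)=s(\pi)a(\pi)$;
- a nonzero element of $W$ vanishes at no more than $4G$ points of $\Pi$.

Indeed, the tower of Garcia and Stichtenoth [14] contains a function field over $\mathbb F_q$ of genus at most $G$ with at least $(\ell-1)G$ rational places. Fix one such place $\pi_\infty$ and choose $\Pi$ among the others. Take the Riemann–Roch spaces $U=\mathcal L(2G\pi_\infty)$ and $W=\mathcal L(4G\pi_\infty)$. The listed properties follow from the standard dimension bounds and from the fact that a nonzero function has as many zeros as poles [15, Chapter 1].

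**Fact 5 (Perceptron covering, cf. [16]).** Let $y_1,\dots,y_N$ be vectors, and let $T=\alpha^{-2}$ be a positive integer. There is a set of at most $(e(1+2N\alpha^2))^{T}$ vectors such that every $\theta$ with $\|\theta\|\le1$ has a member $\theta'$ satisfying $|\langle y_i,\theta-\theta'\rangle|\le\alpha\|y_i\|$ for all $i$.

To see this, start from $\theta'=0$. While some $i$ violates the inequality, add $\pm\alpha y_i/\|y_i\|$ to $\theta'$, with the sign of $\langle y_i,\theta-\theta'\rangle$. Each step lowers $\|\theta-\theta'\|^2$ by more than $\alpha^2$, so there are at most $T$ steps. The number of possible outcomes is at most $\binom{2N+T}{T}\le(e(1+2N/T))^T$.

## C Proofs

### C.1 Proof of Lemma 2.1

Choose a power of two $\ell\ge16$ with $4/(\ell-2)\le\eta$, and take $q,G,U,W,\Pi$ from Fact 4.

*Points and lines.* Fix $U_0\subset U$ with $|U_0|=G$. Let $\mathcal X=U_0\times W$, and put $n_0=|\mathcal X|=G|W|\le q^{6G}$. For $(s,t)\in U\times W$, call $\{(a,sa+t):a\in U_0\}$ a *line*. Each line has $G$ points, and each point lies on $|U|$ lines. Two lines through a common point share no other point, because a field has no zero divisors.

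*Embedding.* Take orthonormal vectors $e_{\pi,x,y}$ indexed by $\Pi\times\mathbb F_q^2$. To a point $(a,b)$ and a line $(s,t)$ assign
$$u_{a,b}=\frac1{\sqrt{|\Pi|}}\sum_{\pi}e_{\pi,a(\pi),b(\pi)},\qquad w_{s,t}=\frac1{\sqrt{|\Pi|}}\sum_\pi\sum_{x\in\mathbb F_q}e_{\pi,\,x,\,s(\pi)x+t(\pi)} .$$
Their norms are $1$ and $\ell$. Their inner product is the fraction of $\Pi$ on which $sa+t-b$ vanishes. It equals $1$ if the point is on the line, and it lies in $[0,\eta]$ otherwise.

*Random sets are almost unions of few lines.* Let $T\subseteq\mathcal X$ be uniformly random, and call a line *good* if it is contained in $T$. Given $x\in T$, the number of good lines through $x$ is binomial with mean $\nu=|U|2^{1-G}\ge(q/2)^G$. Since $n_0\le\nu^{12}$ and $\nu\ge128^{16}$, we have $2n_0e^{-\nu/12}\le1/2$. By Fact 1, for at least half of all sets $T$, every point of $T$ lies on between $\nu/2$ and $3\nu/2$ good lines.

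Fix such a nonempty $T$. It has at most $\frac32\nu n_0/G=\frac32\nu|W|$ good lines. A uniformly random good line therefore contains a given point of $T$ with probability at least $1/(3|W|)$. After $K_0=9|W|$ independent draws, the expected number of uncovered points of $T$ is at most $e^{-3}n_0<n_0/20$.

*A shattered set.* Let $\mathcal F$ be the family of unions of at most $K_0$ lines. We have shown that at least $2^{n_0-1}$ sets are within Hamming distance $n_0/20$ of $\mathcal F$. Since $h(1/20)<0.29$, this gives $|\mathcal F|\ge2^{0.7n_0}$. Since $h(1/10)<0.47$, Fact 3 shows that $\mathcal F$ shatters a set $\mathcal Y$ with
$$|\mathcal Y|\ge n_0/10=GK_0/90.$$
The vectors $u_x$, $x\in\mathcal Y$, thus have the required selection property with $K_0$ vectors, where we pad with zero vectors if needed.

*General $N$.* Suppose $N$ exceeds a sufficiently large constant depending on $\eta$. Let $G$ be the largest power of $\ell$ with $q^{6G}\le N$. Then $G\ge180$ and $G\ge\log N/(6\ell\log q)$. Take $\lceil N/|\mathcal Y|\rceil\le2N/|\mathcal Y|$ orthogonal copies of the construction, and keep $N$ of the unit vectors. Selecting in each copy separately uses $K\le180N/G$ vectors.

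For the remaining bounded values of $N$, use orthonormal vectors and $K=N$. A sufficiently large $B(\eta)$ covers both cases. ∎

### C.2 Proof of Theorem 2.3

Let $\eta\in(0,1/2]$ be a small constant, to be fixed at the end as a function of $z$. Until then, implied constants do not depend on $\eta$. With $B=B(\eta)$ from Lemma 2.1, set
$$\Lambda=\frac B\eta,\qquad R=\Big\lfloor\frac{\eta}{\Lambda^2\varepsilon}\Big\rfloor,\qquad L=\Lambda R,\qquad g=\lceil R^z\rceil,\qquad N=\Big\lfloor\frac k{2gR^2}\Big\rfloor .$$
Choose $\varepsilon_0$ so that $R\ge3$. Since $R\le1/(2\varepsilon)$, we have $gR^2\le\varepsilon^{-z-2}/4$. Hence $N\ge\max\{2,k\varepsilon^{z+2}\}$.

Let $u_1,\dots,u_N$, $E$ and $K$ be given by Lemma 2.1, and put $M=\lfloor k/(4K)\rfloor$. Since $K\le N\le k/4$, we have $M\ge k/(8K)$.

**The dataset.** The ambient space is the orthogonal sum of the following:

- $R^2$ copies $E_b$ of $E$, where $u_{b,i}\in E_b$ denotes the copy of $u_i$;
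- unit vectors $e_1,\dots,e_M$ and $e_*$;
- $gR^2NM+1$ spare dimensions.

For $\gamma\in[g]$, $b\in[R^2]$ and $i\in[N]$, define the *anchor*
$$a_{\gamma,b,i}=8gL\gamma\,e_*+Lu_{b,i}.$$
We call $\gamma$ its *group*. The number of anchors, $gR^2N$, lies between $k/4$ and $k/2$.

The dataset $P$ consists of all points $a_{\gamma,b,i}+e_j$ with $j\in[M]$. Each group has $n=R^2NM$ data points, and
$$|P|=gn\ge\frac{k^2}{32K}\ge\frac{k^2\log N}{32BN}\ge\frac{kR^{z+2}\log N}{16B}.\tag{6}$$
Suppose, for a contradiction, that $(S,\omega,\Delta)$ is an $\varepsilon$-coreset with $|S|\le\eta^2|P|/32$. Choose a unit vector $e_0$ in the spare dimensions that is orthogonal to $S$.

**Choosing a group.** Assign each $y\in S$ to a nearest anchor, and let $v_y$ be $y$ minus that anchor. Query a single center tending to infinity, and then the set of all anchors. Since $\Delta\ge0$, these queries give
$$\sum_{y\in S}\omega(y)\le2gn,\qquad\sum_{y\in S}\omega(y)\|v_y\|^z\le2gn.\tag{7}$$
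By Markov's inequality, there is a group whose assigned set $S'$ satisfies
$$|S'|\le\frac{4|S|}g,\qquad\sum_{y\in S'}\omega(y)\le8n,\qquad\sum_{y\in S'}\omega(y)\|v_y\|^z\le8n.\tag{8}$$
Translate along $e_*$ so that the anchors of this group are $Lu_{b,i}$.

Call the data point $Lu_{b,i}+e_j$ *blocked* if some $y$ assigned to $Lu_{b,i}$ has $\|v_y\|\le1/\eta$ and $\langle v_y,e_j\rangle>1/2$. Each $y$ blocks at most $4/\eta^2$ points. By (8), at most $n/2$ points of the group are blocked.

**Two queries.** For each pair $(b,j)$, apply Lemma 2.1 in $E_b$ to the set of indices $i$ for which $Lu_{b,i}+e_j$ is not blocked. This gives vectors $w_{b,j,l}$, $l\in[K]$.

Let $r^2=(1+\eta^2)R^2$. Both queries $C_0$ and $C_1$ contain the anchors of all other groups and the center $c_*=\sqrt{r^2-3R}\,e_0$. They also contain the *moving centers* $Re_j+p_{j,l}$, for $j\in[M]$ and $l\in[K]$, where
$$p_{j,l}=\eta R\,e_0\ \text{ in }C_0,\qquad p_{j,l}=\frac1\Lambda\sum_bw_{b,j,l}+h_{j,l}\,e_0\ \text{ in }C_1 .$$
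By orthogonality, $\|\Lambda^{-1}\sum_bw_{b,j,l}\|\le BR/\Lambda=\eta R$. We choose $h_{j,l}\ge0$ so that $\|p_{j,l}\|=\eta R$.

Each query has at most $k/2+k/4+1\le k$ centers, and all moving centers have norm $r$. Writing $D_t(y)=\operatorname{dist}(y,C_t)$, we have
$$|D_0(y)-D_1(y)|\le2\eta R\quad\text{for every }y.\tag{9}$$

**Distances near the chosen group.** Let $y=Lu_{b,i}+v$ with $v\perp e_0$ and $\|v\|\le L/4$. Since $r\le L/4$, the distances from $y$ to $c_*$ and to the moving centers lie in $[L/2,2L]$. The anchors of the other groups are farther away. Expanding the squares gives
$$D_t(y)^2=\|y\|^2+r^2-2R\,s_t(y),$$
where
$$s_0(y)=\max\Big\{\tfrac32,\ \max_j\langle v,e_j\rangle\Big\},$$
$$s_1(y)=\max\Big\{\tfrac32,\ \max_{j,l}\Big(\langle v,e_j\rangle+\langle u_{b,i},w_{b,j,l}\rangle+\tfrac1R\langle v,p_{j,l}\rangle\Big)\Big\}.$$
On $[L^2/4,4L^2]$, the derivative of $x\mapsto x^{z/2}$ is $\Theta(L^{z-2})$. Therefore
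$$D_0(y)^z-D_1(y)^z=\Theta(RL^{z-2})\,\big(s_1(y)-s_0(y)\big).\tag{10}$$

**The true cost changes.** For a data point of the chosen group, $v=e_j$ is orthogonal to every $p_{j',l}$. Thus $s_0=3/2\le s_1$, and $s_1\ge2$ if the point is not blocked. The data points of the other groups have the same cost under both queries. By (10),
$$\operatorname{cost}(P,C_0)-\operatorname{cost}(P,C_1)\gtrsim nRL^{z-2}.\tag{11}$$

**The coreset cost barely changes.** We bound $\sum_y\omega(y)|D_0(y)^z-D_1(y)^z|$ over three classes of points, writing $v=v_y$.

*(i) Points of $S'$ with $\|v\|\le L/4$.* Deleting the terms $\langle v,p_{j,l}\rangle/R$ changes $s_1$ by at most $\eta\|v\|$. Call the resulting value $s'$. It always satisfies $s_0\le s'\le s_0+1$.

Suppose also that $\|v\|\le1/\eta$. For an unblocked index $j$ at this anchor, $\langle v,e_j\rangle\le1/2$, so its term in $s'$ is at most $3/2$. For a blocked index, the term is at most $\langle v,e_j\rangle+\eta$. Hence $s'\le s_0+\eta$ in this case.

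Whether or not $\|v\|\le1/\eta$, it follows that
$$|s_1-s_0|\le\eta+2\eta\|v\|\le3\eta(1+\|v\|^z).$$
By (8) and (10), this class contributes $O(\eta nRL^{z-2})$.

*(ii) Points of $S'$ with $\|v\|>L/4$.* Here $D_t(y)\le\|v\|+L+r\le6\|v\|$. By (9),
$$|D_0(y)^z-D_1(y)^z|\lesssim\eta R\|v\|^{z-1}\lesssim\eta\frac RL\|v\|^z .$$
By (8), this class contributes $O(\eta nR/L)$.

*(iii) Points of $S\setminus S'$.* The anchor of $y$ belongs to both queries, so $D_t(y)\le\|v\|$. The two distances can differ only if a moving center is within $\|v\|$ of $y$. Comparing $e_*$-coordinates, this forces $2\|v\|\ge8gL$. Then (9) gives
$$|D_0(y)^z-D_1(y)^z|\lesssim\eta\frac R{gL}\|v\|^z .$$
By (7), this class contributes $O(\eta nR/L)$.

Since $1/L\le L^{z-2}$, the coreset's estimates for $C_0$ and $C_1$ differ by $O(\eta nRL^{z-2})$.

**Conclusion.** Both true costs are at most $n(2L)^z+gn\lesssim nL^z$. The error allowed in each estimate is therefore at most a constant times
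$$\varepsilon nL^z=\varepsilon\Lambda^2R\cdot nRL^{z-2}\le\eta\,nRL^{z-2}.$$
Hence $\operatorname{cost}(P,C_0)-\operatorname{cost}(P,C_1)\lesssim\eta nRL^{z-2}$. This contradicts (11) once $\eta$ is a sufficiently small constant depending on $z$.

Fix such an $\eta$. Every $\varepsilon$-coreset of $P$ then has more than $\eta^2|P|/32$ points. Now $R=\Theta(1/\varepsilon)$, $B=O(1)$ and $\log N=\Omega(\Gamma)$, so (6) gives $|S|=\Omega(k\varepsilon^{-z-2}\Gamma)$. ∎

### C.3 Proof of Lemma 2.6

If no sample lies in a cluster of $J$, take $\mathcal N=\{0\}$. Otherwise, each sample $X_i$ in a cluster of $J$ gives two *terminals*, $X_i$ and $a(X_i)$. Both are assigned the radius $\rho(X_i)$. Terminals are counted with repetition, so there are at most $2m$. We write $\rho_t$ for the radius of a terminal $t$.

We first approximate, for a single center $c\in\mathbb R^d$, the vector with entries $\operatorname{clip}_R(\tau_t)$, where $\tau_t=\|t-c\|/\rho_t$.

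**Describing one center.** Assign a *base* $b_t$ to each terminal. If $R=1$, let $b_t=t$. If $R\ge2$, let $b_t$ be the corresponding cluster center $a(X_i)$. In both cases $\|t-b_t\|\le\rho_t$. The number of distinct bases is at most $2m$, and it is at most $|J|$ when $R\ge2$.

Let $p$ be a base nearest to $c$, and write $c=p+\lambda\theta$ with $\lambda=\|c-p\|$ and $\|\theta\|\le1$. Then $\lambda\le\|b_t-c\|$ and $\|b_t-p\|\le2\|b_t-c\|$.

Apply Fact 5 twice. Let $\theta'$ approximate $\theta$ against the distinct vectors $b_t-p$ with accuracy $\beta/R$. Let $\theta''$ approximate $\theta$ against the vectors $t-b_t$ with accuracy $\beta$. Define
$$Q_t(\lambda)=\|t-p\|^2+\lambda^2-2\lambda\big(\langle b_t-p,\theta'\rangle+\langle t-b_t,\theta''\rangle\big).$$
Then
$$\big|Q_t(\lambda)-\|t-c\|^2\big|\le\frac{4\beta}R\|b_t-c\|^2+2\beta\|t-b_t\|\,\|b_t-c\|.\tag{12}$$

**Accuracy.** Put $\tilde\tau_t=\sqrt{\max\{Q_t(\lambda),0\}}/\rho_t$. We claim that
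$$|\operatorname{clip}_R(\tilde\tau_t)-\operatorname{clip}_R(\tau_t)|\le55\beta.\tag{13}$$

If $R=1$, then (12) gives $|\tilde\tau_t^2-\tau_t^2|\le4\beta\tau_t^2$, and hence $|\tilde\tau_t-\tau_t|\le4\beta\tau_t$. This proves (13) when $\tau_t\le4$. When $\tau_t>4$, both values are clipped to $2$.

If $R\ge2$, then (12) gives
$$|\tilde\tau_t^2-\tau_t^2|\le\frac{4\beta}R(\tau_t+1)^2+2\beta(\tau_t+1).$$
When $\tau_t\le4R$, the right side is at most $110\beta R$. The map $x\mapsto\operatorname{clip}_R(\sqrt x)$ is $1/(2R)$-Lipschitz, so (13) follows. When $\tau_t>4R$, the right side is at most $\tau_t^2/4$, and both values are clipped to $2R$.

**Counting.** Round each $\operatorname{clip}_R(\tilde\tau_t)$ down to a multiple of $\beta$. Fix $(p,\theta',\theta'')$ and let $\lambda$ vary. The rounded vector is determined by comparing at most $2m$ monic quadratics $Q_t(\lambda)$ with $O(R/\beta)$ thresholds each. It therefore takes $O(mR/\beta)$ values.

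There are at most $2m$ choices of $p$, and Fact 5 bounds the numbers of choices of $\theta'$ and $\theta''$. Since $R\le m$, the logarithm of the total number of rounded vectors is at most a constant times
$$\frac{R^2}{\beta^2}\log\Big(2+\frac{|J|}{R^2}\Big)+\frac{\log m}{\beta^2}.$$
For $R=1$, the choice of $\theta'$ is covered by the second term.

**From one center to $k$.** Clipping commutes with taking minima. The coordinatewise minimum of the rounded vectors of the centers in $C$ is therefore within $56\beta$ of $\operatorname{clip}_R(D(t)/\rho_t)$ at every terminal.

Raise its entries to the power $z$, subtract the entry of $a(X_i)$ from that of $X_i$, and put zero at the samples outside the clusters in $J$. All entries before taking powers lie in $[0,2R]$. So when $J_R(C)=J$, the result is within $O(\beta R^{z-1})$ of $(f_{R,C}(X_i))_i$ in every coordinate. It is determined by at most $k$ rounded vectors, which gives the stated bound on $\log|\mathcal N(R,\beta,J)|$. ∎
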